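# Beyond smooth differences: Optimal dense-sparse inference under nonlinear change for everywhere rough mean functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two samples of curves are recorded on fixed grids, one fine and one coarse. If their means are $\alpha$-smooth but differ by a $\gamma$-smooth function, $\gamma>\alpha$, the fine sample is known to compensate for the coarse grid. A change of amplitude, a slower instrument or an offset clock generally destroys this smoothness of the difference. We show that it is not needed if $\alpha$ is not an integer and the dense mean has regularity exactly $\alpha$, uniformly over all subintervals. Such functions form an open and dense subset of the Hölder space. The sparse mean may then be the output of an unknown, sufficiently smooth nonlinear dynamical system driven by the dense mean. We determine the minimax rate in the supremum norm, including logarithmic factors, and find that it equals the rate known to be attainable for smooth differences. A functional central limit theorem and uniform confidence bands require no finer grids than in that case. For $\alpha>1$ and gain bounded away from zero, the results extend to an unknown smooth time warp, which is estimated as well. The warp must be small unless the dense mean satisfies a further generic condition. Lower bounds show that neither the roughness exponent nor the restriction to $\alpha>1$ for warps can be relaxed.

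**Keywords:** controlled paths, minimax rates, registration, transfer learning, uniform confidence bands

## 1 Introduction

A present-day record of daily temperature curves is typically much finer than the historical record with which it is compared. The coarse grid hides the local features of the historical mean curve, and one hopes to borrow them from the fine record. Existing theory permits this when the two means differ by a smooth function. But two curves can have the same local features without having a smooth difference: it is enough that the daily range has changed by ten percent. We show that for everywhere rough means the features can still be borrowed after an unknown smooth nonlinear change, at no cost in the rate.

From $n$ curves on a fixed grid of $p$ points, an $\alpha$-smooth mean cannot be estimated at a rate faster than $p^{-\alpha}$, see Cai and Yuan (2011) for the $L_2$-norm and Berger et al. (2024) for the supremum norm. Cai et al. (2024) showed that a dense second sample replaces $p^{-\alpha}$ by $p^{-\gamma}$ if the difference of the means is $\gamma$-smooth. Gao and Han (2020) use the same assumption for treatment effects. Our starting point is Wilk and Holzmann (2026), who obtain upper bounds in the supremum norm and a functional central limit theorem once $p$ exceeds $n^{1/(2\gamma)}$ by logarithmic factors. They justify the smooth difference by shared local features, and they note that the measurement method may have changed between their two periods.

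Non-additive relations have been studied in other settings. Härdle and Marron (1990) compare regression curves up to parametric transformations of the axes. Du et al. (2017) treat transfer through a prescribed transformation under random design. Bleistein et al. (2023) regress sparsely observed outputs on iterated integrals of densely observed inputs and bound the error at the observed times. In imaging, local affine regression on a high-resolution guide is a standard upsampling device (He et al., 2013). To our knowledge, none of these works bounds the error *between* the points of a fixed grid at a rate beyond the smoothness of the target, which is what a confidence band requires. The obstacle is that two transformations may agree on the grid and differ elsewhere. Time warps add a second obstacle, since phase and amplitude are in general not separable even from continuous data (Chakraborty and Panaretos, 2021).

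Our contributions concern dense means of exact, non-integer regularity $\alpha$ on every subinterval.

1. We replace smoothness of the difference by $\gamma$-smoothness *relative to the dense mean*, which covers all sufficiently smooth state-space responses. We prove that a grid of mesh $h$ determines such functions up to $O(h^\gamma)$, although they may be only $\alpha$-smooth.
2. We derive the exact minimax rate for the sparse mean and for the difference. We also obtain a functional central limit theorem, which allows dependent curves, and uniform confidence bands.
3. For $\alpha>1$ and gain bounded away from zero we allow, and estimate, an unknown smooth time warp. It has to be small in general, but may have any size for generic dense means. For $\alpha<1$, an unknown shift already makes the rate polynomially slower.

Several ideas come from elsewhere. Relative smoothness is a version of the controlled paths of Gubinelli (2004), with local expansions as in Fliess (1981). Our roughness condition is the Hölder roughness of Hairer and Pillai (2013) with matching exponents. It is also a spatially uniform relative of the self-similarity condition of Giné and Nickl (2010). Lemma A.4 adapts the deterministic Norris lemma of Hairer and Pillai. That lemma gives power bounds with small exponents. Applied to a finite-dimensional, scale-invariant space it becomes a linear Bernstein inequality, and this is what yields the sharp exponent $\gamma$.

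Section 2 motivates the model. Section 3 contains the estimator and the main results, and Section 4 examines the assumptions. Section 5 concludes. Auxiliary results and proofs are in Appendices A and B.

## 2 Comparing daily cycles that differ by more than a smooth offset

Let $g$ be the mean of the dense sample, $\mu$ that of the sparse sample, and $\delta=\mu-g$. Consider three simple changes:

- a change of the daily range, $\mu=Ag+b$ with $A\ne1$ and $b$ smooth;
- an instrument with inertia, $\mu'=A(g-\mu)$;
- an offset clock, $\mu=g(\cdot+s)$.

Each produces $\mu$ from $g$ by a smooth mechanism, yet in general $\delta$ is no smoother than $g$. All three are special cases of

$$
\mu(t)=F\big(t,g(\phi(t)),x(t)\big)+b(t),\qquad x'(t)=V\big(t,g(\phi(t)),x(t)\big). \tag{1}
$$

Here $x$ is an unobserved finite-dimensional state, and the smooth functions $F,V,b$ and the clock $\phi$ are unknown.

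To see why roughness helps, suppose that two candidates for $\mu$ differ by $sg-b$, with $b$ being $\gamma$-smooth, and agree on the grid. If $g$ has details of size $p^{-\alpha}$ in every stretch of a few grid cells, then $b$ can imitate $sg$ on the grid only if $|s|p^{-\alpha}\lesssim p^{-\gamma}$. The details hidden between grid points also have size $p^{-\alpha}$, and they carry the same factor $s$. So the candidates differ by $O(p^{-\gamma})$ everywhere. Theorem 1 establishes this mechanism for (1).

## 3 Methodology for dense-sparse problems under nonlinear change

We observe two independent samples

$$
\begin{aligned}
Y^{[s]}_{i,j}&=\mu(t^{[s]}_j)+Z^{[s]}_i(t^{[s]}_j)+\epsilon^{[s]}_{i,j}, && i\le n,\ j\le p,\\
Y^{[d]}_{i,l}&=g(t^{[d]}_l)+Z^{[d]}_i(t^{[d]}_l)+\epsilon^{[d]}_{i,l}, && i\le m,\ l\le p_d,
\end{aligned}
$$

with $n\le m$ and $p\le p_d$. The design points are deterministic. The sparse ones lie in $T=[0,1]$ and the dense ones in a fixed compact interval $T_d\supseteq T$. One may take $T_d=T$, while a larger interval leaves room for shifts. A bar denotes the average over curves.

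We write $\|f\|_I$, $\operatorname{osc}_If$ and $[f]_{\beta,I}$ for the supremum norm, oscillation and $\beta$-Hölder seminorm on an interval $I$, and $\omega(f,h)$ for the modulus of continuity. The Hölder class $\mathcal H(\alpha;M)$ is defined in Appendix A.1. Throughout,

$$\alpha=r+\beta,\qquad r\in\mathbb N_0,\qquad 0<\beta<1,\qquad \gamma>\alpha .$$

### 3.1 Roughness and relative smoothness

We call $g$ *rough* if, for some $M$, it belongs to

$$
\mathcal R(\alpha;M)=\big\{g\in\mathcal H(\alpha;M):\ \operatorname{osc}_I g^{(r)}\ge |I|^\beta/M\ \text{ for all intervals } I\subset T_d\big\}. \tag{2}
$$

Fix an integer $k\ge\gamma$, and $M\ge4$ so large that $\mathcal R(\alpha;M/2)$ is not empty.

For $I=[t_0,t_1]$ and a continuous function $v$, define two operators on $C(I)$ by

$$\mathsf Xq=(v-v(t_0))\,q,\qquad \mathsf Jq=\int_{t_0}^{\,\cdot}q(t)\,dt .$$

Applying a word $\mathsf w$ in these two letters to the constant $1$ gives a *monomial* $e_{\mathsf w}[v]$. For coefficients $\mathbf c=(c_{\mathsf w})$ indexed by the words of length at most $k$, put

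$$q_{\mathbf c}[v]=\sum_{\mathsf w}c_{\mathsf w}e_{\mathsf w}[v],\qquad |\mathbf c|=\max_{\mathsf w}|c_{\mathsf w}| .$$

We call $c_{\mathsf X}$, the coefficient of $v-v(t_0)$, the *gain*.

Let $\mathcal C(v;K,\rho)$ consist of all $f\in C(T)$ such that for every interval $I\subset T$ there is a $\mathbf c$ with

$$
|\mathbf c|\le M,\qquad \operatorname{osc}_I\big(f-q_{\mathbf c}[v]\big)\le K|I|^\gamma+\rho. \tag{3}
$$

Define $\mathcal C^*(v;K,\rho)$ by requiring in addition $|c_{\mathsf X}|\ge1/M$. The words without $\mathsf X$ span the ordinary polynomials, so (3) with $\rho=0$ extends $\gamma$-Hölder smoothness.

Let $\Phi_0=\{\mathrm{id}\}$. For $\alpha>1$ and $0<\tau\le\infty$ let

$$\Phi_\tau=\{\phi:T\to T_d\ :\ \phi\in\mathcal H(\gamma;M),\ \phi'\ge1/M,\ \|\phi-\mathrm{id}\|_\infty\le\tau\}.$$

The parameter spaces are

$$
\begin{aligned}
\Theta_0&=\{(\mu,g): g\in\mathcal R(\alpha;M),\ \mu\in\mathcal C(g;M,0)\},\\
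\Theta_\tau&=\{(\mu,g): g\in\mathcal R(\alpha;M),\ \mu\in\mathcal C^*(g\circ\phi;M,0)\text{ for some }\phi\in\Phi_\tau\},\quad\tau>0 .
\end{aligned}
$$

By Lemma A.3, for suitable $k$ and $M$ they contain the models (1) with rough $g$, $\phi\in\Phi_\tau$, $b$ of smoothness $\gamma$, and $F,V$ of smoothness $\gamma/\min(\alpha,1)$. For $\tau>0$, the derivative of $F$ in its second argument must be bounded away from zero.

### 3.2 Mean estimation

Write $Sf=\sum_jw_j(\cdot\,;h)f(t^{[s]}_j)$ for a linear smoother on the sparse grid, and $S_d$ for one on the dense grid with bandwidth $h_d$.

**Assumption 1 (Weights).** For $C_0/p\le h\le h_0<1$, the weights $w_j(t;h)$ are continuous in $t$, sum to one, vanish for $|t-t^{[s]}_j|>h$, and satisfy $\sum_j|w_j|\le C_0$. For independent centered $\xi_j$ with sub-Gaussian norms at most one,

$$\mathbb E\Big\|\sum_jw_j\xi_j\Big\|_\infty\le C_0\Big(\frac{\log(1/h)}{ph}\Big)^{1/2}.$$

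The same holds for $S_d$ with $p_d,h_d$, and $S_d$ reproduces polynomials of degree $r$.

Local polynomial weights have these properties for designs generated by a positive Lipschitz density (Berger et al., 2024, Lemmas 1 and 2).

**Assumption 2 (Processes and errors).** The errors are centered, independent, independent of the processes, and have sub-Gaussian norms at most $C_0$. The processes are centered and continuous, with $\mathbb E\|\sqrt n\,\bar Z^{[s]}\|_\infty\le C_0$ and $\mathbb E\|\sqrt m\,\bar Z^{[d]}\|_\infty\le C_0$.

Let $\hat g$ be $S_d\bar Y^{[d]}$, truncated to $[-2M,2M]$. For $f\in C(T)$ and $\psi\in\Phi_\tau$ set

$$
\mathcal L(f,\psi)=\big\|S(\bar Y^{[s]}-f)\big\|_\infty+\min\{\rho\ge0: f\in\mathcal C(\hat g\circ\psi;2M,\rho)\}. \tag{4}
$$

Let $(\hat\mu,\hat\phi)$ minimize $\mathcal L$ up to an additive error $h^\gamma$, and put $\hat\delta=\hat\mu-\hat g$. Since $\mathcal L$ is continuous, a measurable choice can be made from a countable dense set. For $\tau=0$ the problem is convex. Neither $F$, $V$ nor the state in (1) is estimated.

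### 3.3 Rates of convergence and asymptotic normality

Unless stated otherwise, constants $c,C,\tau_0>0$ depend only on $\alpha,\gamma,k,M,T_d,C_0,h_0$. With $\tau_0$ as determined in the proof of Theorem 1, we consider two cases:

- **(K)** known clock: $\tau=0$;
- **(U)** unknown clock: $\alpha>1$ and $0<\tau\le\tau_0$.

The bound $\tau_0$ does not shrink with the sample size, so the warp may extend over many grid cells.

**Theorem 1 (Sampling inequality).** *Assume (K) or (U). Let $g\in\mathcal R(\alpha;M)$, $\phi_1,\phi_2\in\Phi_\tau$ and $f_i\in\mathcal C(g\circ\phi_i;3M,\rho)$. In case (U), let moreover $f_2\in\mathcal C^*(g\circ\phi_2;3M,\rho)$. Then for every $\eta>0$ there is a constant $C_\eta$ such that $D=f_1-f_2$ satisfies*

$$
\omega(D,h)\le\eta\,\|D\|_\infty+C_\eta\,(h^\gamma+\rho),\qquad 0<h\le1. \tag{5}
$$

*In case (U), in addition,*

$$
\|\phi_1-\phi_2\|_\infty\le C\,\big(\|D\|_\infty+\rho\big)^{(\gamma-\alpha+1)/\gamma}. \tag{6}
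$$

Taking $\eta=1/2$ and $\rho=0$ gives $\|D\|_\infty\le2\max_j|D(t_j)|+Ch^\gamma$ for any grid that comes within $h$ of every point of $T$. By (6), the clock is identified by $(\mu,g)$.

Now put

$$
a_n=\max\Big\{n^{-1/2},\ p^{-\gamma},\ \Big(\frac{\log(np)}{np}\Big)^{\frac{\gamma}{2\gamma+1}},\ p_d^{-\alpha},\ \Big(\frac{\log(mp_d)}{mp_d}\Big)^{\frac{\alpha}{2\alpha+1}}\Big\}.
$$

This is the upper bound of Wilk and Holzmann (2026) for a $\gamma$-smooth difference.

**Theorem 2 (Minimax rate).** *Assume (K) or (U), and let $p$ be sufficiently large.*

*(i) Under Assumptions 1 and 2, choose $h=\max\{C_0/p,(\log(np)/(np))^{1/(2\gamma+1)}\}$, and $h_d$ in the same way from $m,p_d,\alpha$. Then*

$$\sup_{\Theta_\tau}\mathbb E\big[\|\hat\mu-\mu\|_\infty+\|\hat\delta-\delta\|_\infty\big]\le Ca_n .$$

*In case (U), also $\sup_{\Theta_\tau}\mathbb E\|\hat\phi-\phi\|_\infty\le Ca_n^{(\gamma-\alpha+1)/\gamma}$.*

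*(ii) Let the errors be independent standard normal, and let the $Z^{[s]}_i$ be independent standard normal constants. Then, for any designs, every estimator of $\mu$ and every estimator of $\delta$ has maximal supremum-norm risk at least $ca_n$ over $\Theta_\tau$.*

**Theorem 3 (CLT).** *Assume (K) or (U) and Assumptions 1 and 2. Suppose that $\sqrt n\,\bar Z^{[s]}$ and $\sqrt m\,\bar Z^{[d]}$ converge in distribution, in $C(T)$ and $C(T_d)$, to centered Gaussian processes with covariance kernels $\Gamma^{[s]}$ and $\Gamma^{[d]}$. Let $n/m\to\lambda_*\in[0,1]$ and*

$$
\sqrt n\,(h^\gamma+h_d^\alpha)\to0,\qquad \frac{\log(1/h)}{ph}+\frac{\log(1/h_d)}{p_dh_d}\to0. \tag{7}
$$

*Then, uniformly over $\Theta_\tau$,*

$$\big\|\hat\delta-\delta-(\bar Z^{[s]}-\bar Z^{[d]})\big\|_T=o_{\mathbb P}(n^{-1/2}).$$

*Hence $\sqrt n(\hat\delta-\delta)$ converges in distribution in $C(T)$ to a centered Gaussian process $\mathcal G$ with covariance kernel $\Gamma^{[s]}+\lambda_*\Gamma^{[d]}$. Bandwidths satisfying (7) exist if $p\gg n^{1/(2\gamma)}\log n$ and $p_d\gg n^{1/(2\alpha)}\log n$.*

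Thus $\hat\delta$ is asymptotically equivalent to the difference of the sample means of the fully observed, noise-free curves. As in Wilk and Holzmann (2026), the limit depends on the processes only through their own central limit theorems. Functional time series that satisfy these are covered, with long-run covariance kernels.

**Remark 4 (The residual-based estimator).** Cai et al. (2024) and Wilk and Holzmann (2026) smooth the residuals $\bar Y^{[s]}-\hat g$. Under (7), $S(\bar Y^{[s]}-\hat g)=S\delta+O_{\mathbb P}(n^{-1/2})$. Take $\mu=2g$, with $g$ either $g_0\in\mathcal R(\alpha;M/2)$ or $g_0$ plus a bump of height $cp^{-\alpha}$ that avoids the sparse grid. Both pairs lie in $\Theta_\tau$ and have the same $S\delta$. For one of them the error is therefore at least $cp^{-\alpha}/2-O_{\mathbb P}(n^{-1/2})$. If $p\ll n^{1/(2\alpha)}$, bands of width $O_{\mathbb P}(n^{-1/2})$ around this estimator have worst-case coverage tending to zero. For $\alpha=3/2$ and $\gamma=4$ it thus needs $p\gtrsim n^{1/3}$, whereas Theorem 3 needs $p\gg n^{1/8}\log n$.

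### 3.4 Confidence bands and the two-sample problem

**Corollary 5 (Uniform bands).** *In the setting of Theorem 3 let $\mathcal G\not\equiv0$ and $\nu\in(0,1)$. Let $\hat z$ converge in probability, uniformly in the mean functions, to the $(1-\nu)$-quantile of $\|\mathcal G\|_\infty$.*

*(i) The coverage of the band $\hat\delta\pm\hat z/\sqrt n$ tends to $1-\nu$, uniformly over $\Theta_\tau$.*

*(ii) Let $\sqrt n\rho_n\to0$ sufficiently slowly, and put*

$$\hat B=\sup\{\|f-\hat\mu\|_\infty:\ \mathcal L(f,\psi)\le\rho_n\text{ for some }\psi\in\Phi_\tau\},\qquad\sup\emptyset=0 .$$

*The band $\hat\delta\pm(\hat z/\sqrt n+\hat B)$ has asymptotic coverage at least $1-\nu$, even if $\mathcal R(\alpha;M)$ is replaced by $\mathcal H(\alpha;M)$ in $\Theta_\tau$. On $\Theta_\tau$ itself, $\sqrt n\hat B\to0$ in probability.*

*(iii) If the processes are i.i.d. within each sample, one may take for $\hat z$ the conditional $(1-\nu)$-quantile of*

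$$\Big\|\frac1{\sqrt n}\sum_{i=1}^n\xi_i\,S\big(Y^{[s]}_i-\bar Y^{[s]}\big)+\frac{\sqrt n}{m}\sum_{i=1}^m\xi_i'\,S_d\big(Y^{[d]}_i-\bar Y^{[d]}\big)\Big\|_T,$$

*with independent standard normal multipliers $\xi_i,\xi_i'$.*

For the band in (ii), roughness is needed only to guarantee the width. The coverage does not rely on it.

**Remark 6 (Constant difference).** By the continuous mapping theorem, Theorem 3 also gives the limit for the centered difference $\delta-\int_0^1\delta$. The band obtained from its quantiles tests whether $\delta$ is constant. It keeps its coverage under alternatives in $\Theta_\tau$ in which the amplitude or the timing of the daily cycle has changed.

## 4 Scope of the assumptions

**Theorem 7 (Generic dense means).**

*(i) The rough functions form an open and dense subset of the Hölder space $C^\alpha(T_d)$.*

*(ii) Let $\alpha>1$. There is a set $\mathcal N$ of rough functions, dense in $C^\alpha(T_d)$, with the following property. For $g_0\in\mathcal N$ and any $\gamma,k,M$ there is a $\rho_0>0$ such that the conclusions of Theorems 1, 2(i), 3 and Corollary 5(i) for case (U) hold with $\tau=\infty$, provided $g$ is further restricted by $\|g-g_0\|_\infty\le\rho_0$. The constants may depend on $g_0$.*

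**Theorem 8 (Sharpness).** *Let $t^{[s]}_j=j/p$, with $p$ a large power of two, and let $M$ be sufficiently large. The following lower bounds for the minimax risks of $\mu$ and $\delta$ hold even if $g$ is known and there is no noise.*

*(i) Let $\beta<\theta<\min(1,\gamma-r)$. If $|I|^\beta$ in (2) is weakened to $|I|^\theta$, the risk over $\Theta_0$ is at least $c_\theta\,p^{-\gamma+\theta-\beta}$.*

*(ii) Let $\alpha<1$, $T_d=[0,2]$ and $\tau>0$. Over the pairs with $g\in\mathcal R(\alpha;M)$ and $\mu=g(\cdot+s)+b$, where $0\le s\le\min(\tau,1)$ and $b\in\mathcal H(\gamma;1)$, the risk is at least $c\,p^{-\gamma+(1-\alpha)(\gamma-\alpha)}$.*

**Remark 9 (Gaussian sample paths).** Suppose only that $\|g\|_\infty\le M$, that $g^{(r)}$ is Hölder of every order below $\beta$, and that $\operatorname{osc}_Ig^{(r)}\ge c_\theta|I|^\theta$ for every $\theta>\beta$. The last two conditions hold almost surely if $g^{(r)}$ is a fractional Brownian motion with index $\beta\in(1/3,1/2]$ (Hairer and Pillai, 2013, Theorem 1.1). For a known clock, (5) then holds with $h^{\gamma'}$ in place of $h^\gamma$, for every $\gamma'\in(0,\gamma)$ and with constants depending on $g$ and $\gamma'$. See Appendix B.3.

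## 5 Conclusion and discussion

For an everywhere rough dense mean, a smooth difference is not what makes transfer work. It suffices that the sparse mean depends smoothly on the dense one. The features seen on the coarse grid determine that dependence accurately enough to restore the features hidden between grid points.

The results have limits. Integer $\alpha$ is excluded. Means that are smooth apart from isolated kinks are covered only by the coverage statement in Corollary 5(ii). The estimator uses $\gamma,k,M,\tau$ as tuning constants, and with an unknown clock (4) is not convex. We have not tracked the constants, including $\tau_0$, and we make no claim about performance on grids as small as 25 points.

## Appendix A. Smoothness classes and auxiliary results

### A.1 Hölder classes and rough functions

A function lies in $\mathcal H(s;M)$ if its derivatives up to order $\lceil s\rceil-1$ are bounded by $M$ and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $M$. The smallest such $M$ is its norm in the Hölder space.

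*Dyadic* intervals and points are those obtained by repeated bisection of $T_d$. For dyadic $I$, let $\Lambda_I$ be the tent function of height one on $I$. Let $\ell_I(u)$ be the value of $u$ at the midpoint of $I$ minus the average of its values at the endpoints. These are the Faber–Schauder functions and coefficients.

**Lemma A.1.** *Let $u\in C(T_d)$ and $0<\theta<1$. Put $W=\sum_I\pm U_I|I|^\theta\Lambda_I$, where $U_I\in[1,2]$ and the sign is that of $\ell_I(u)$, or $+$ if $\ell_I(u)=0$. Then $W\in\mathcal H(\theta;C_\theta)$, and $\operatorname{osc}_I(u+sW)\ge s(|I|/4)^\theta$ for all $s>0$ and all intervals $I\subset T_d$.*

*Proof.* The terms of level $j$ sum to a function bounded by $C2^{-j\theta}$, with Lipschitz constant $C2^{j(1-\theta)}$. Summing $\min(2^{-j\theta},2^{j(1-\theta)}|t-t'|)$ over $j$ gives the Hölder bound. Since $\ell_I(\Lambda_{I'})=1\{I=I'\}$, for dyadic $I$ we have $\operatorname{osc}_I(u+sW)\ge|\ell_I(u+sW)|\ge s|I|^\theta$. Every interval contains a dyadic one of at least a quarter of its length. ∎

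### A.2 Monomials and state-space models

Let $\mathcal V_k[v]$ be the span of the monomials of length at most $k$ on an interval $I$ with $|I|\le1$. Below, $k'$ denotes an integer depending only on $k,\alpha,\gamma$, which may change from line to line.

**Lemma A.2.**

*(i) The product of two monomials is a linear combination of monomials, with coefficients depending only on the two words. The total number of each letter is preserved.*

*(ii) If $\tilde v\in\mathcal V_l[v]$ with $l\ge1$, then $\mathcal V_k[\tilde v]\subset\mathcal V_{kl}[v]$. In particular, $\mathcal V_k[v]\subset\mathcal V_{2k}[v']$ for $v\in C^1$.*

*(iii) If $v\in C^j$ with $j\le r$ and $q\in\mathcal V_k[v]$, then $q\in C^j$ and $q,q',\dots,q^{(j)}\in\mathcal V_{k'}[v^{(j)}]$.*

*(iv) If $v$ and $\tilde v$ have oscillation at most $K$ on $I$, then $\|e_{\mathsf w}[v]-e_{\mathsf w}[\tilde v]\|_I\le C_K\operatorname{osc}_I(v-\tilde v)$. If their oscillations are at most $K|I|$ and $\mathsf w\ne\mathsf X$, the bound holds with an additional factor $|I|$.*

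*Proof.* (i) Use induction on the total length. A leading $\mathsf X$ can be factored out, and $\mathsf Jq_1\cdot\mathsf Jq_2=\mathsf J(q_1\mathsf Jq_2)+\mathsf J(q_2\mathsf Jq_1)$.

(ii) The first claim follows from (i). For the second, note that $v=v(t_0)+v'(t_0)e_{\mathsf J}[v']+e_{\mathsf{JX}}[v']$.

(iii) Induction on the word gives $q'\in\mathcal V_k[v]+v'\mathcal V_k[v]\subset\mathcal V_{2k+1}[v']$. Iterate this and use (ii).

(iv) Replace the letters $\mathsf X$ one at a time. The operator norms of $\mathsf X$ and $\mathsf J$ are at most $\operatorname{osc}_Iv$ and $|I|$, and the two versions of $\mathsf X$ differ by at most $\operatorname{osc}_I(v-\tilde v)$. A word $\mathsf w\neq\mathsf X$ that contains $\mathsf X$ has a further letter, which supplies the factor $|I|$. ∎

**Lemma A.3.** *Let $\alpha_1=\min(\alpha,1)$, $v\in\mathcal H(\alpha_1;K)$ and $b\in\mathcal H(\gamma;K)$. Let $x:T\to[-K,K]^N$ solve $x'=V(t,v,x)$, and let $F$ and the components of $V$ lie in $\mathcal H(\gamma/\alpha_1;K)$ on $T\times[-K,K]^{N+1}$. Then $F(t,v,x)+b\in\mathcal C(v;M,0)$ for some $k,M$ depending only on $\alpha,\gamma,K,N$. The gain on $[t_0,t_1]$ can be taken as $\partial_vF(t_0,v(t_0),x(t_0))$.*

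*Proof.* Let $I=[t_0,t_0+H]$. Denote by $\bar F,\bar V$ the Taylor polynomials at $(t_0,v(t_0),x(t_0))$, and by $\bar b$ that of $b$ at $t_0$. On $I$ the point $(t,v,x)$ moves by $O(H^{\alpha_1})$, so all Taylor errors along it are $O(H^\gamma)$.

Put $x_0\equiv x(t_0)$ and $x_{j+1}=x(t_0)+\mathsf J\bar V(t,v,x_j)$. The first $\lceil\gamma\rceil$ iterates are bounded, and

$$\|x-x_0\|_I\le CH,\qquad \|x-x_{j+1}\|_I\le CH\big(\|x-x_j\|_I+H^\gamma\big).$$

Hence $\bar F(t,v,x_{\lceil\gamma\rceil})+\bar b$ approximates $F(t,v,x)+b$ up to $O(H^\gamma)$. By Lemma A.2(i), it is a combination of monomials of bounded length with bounded coefficients. All words in $t-t_0$ and in $x_j-x(t_0)$ contain $\mathsf J$. So only the term $\partial_vF\cdot(v-v(t_0))$ contributes to the gain. ∎

### A.3 A Bernstein inequality

The two interpolation steps in the next proof follow Hairer and Pillai (2013, Proposition 1 and Theorem 3.1).

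**Lemma A.4.** *Let $0<\beta\le\theta<\beta^*=\min(2\beta,1)$ and $L\ge1$. Suppose that $|I|^\theta/L\le\operatorname{osc}_Iu\le|I|^\beta$ for all $I\subset[0,1]$. Then, on $[0,1]$,*

$$|\mathbf c|\le CL^N\,\|q_{\mathbf c}[u]\|_\infty\qquad\text{for all }\mathbf c .$$

*Here $C$ and $N$ depend only on $k,\beta,\theta$, and $N$ is continuous in $(\beta,\theta)$.*

*Proof.* We may assume $u(0)=0$. We show by induction on $k$ that there are $N_k\ge0$ and $\sigma_k\in(0,1]$ with

$$
|\mathbf c|\le1\quad\Longrightarrow\quad|\mathbf c|\le CL^{N_k}\|q_{\mathbf c}\|_\infty^{\sigma_k}. \tag{A.1}
$$

For $|\mathbf c|=1$ this gives $\|q_{\mathbf c}\|_\infty\ge(CL^{N_k})^{-1/\sigma_k}$, and the lemma follows by homogeneity. The case $k=0$ is trivial.

Group the words by their leading power of $\mathsf X$:

$$q_{\mathbf c}=\sum_{i=0}^ku^iA_i,\qquad A_i=c_{\mathsf X^i}+\mathsf Jq_{\mathbf c^{(i)}},\qquad c^{(i)}_{\mathsf w}=c_{\mathsf X^i\mathsf J\mathsf w}.$$

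The $\mathbf c^{(i)}$ involve words of length at most $k-1$. Since $|\mathbf c|\le1$, the $q_{\mathbf c^{(i)}}$ are bounded and $\beta$-Hölder, and the $A_i$ are bounded and Lipschitz, all with constant $C$.

Put $P(t,y)=\sum_iA_i(t)y^i$ and $P_j(t)=(\partial_y^jP)(t,u(t))$. Then $P_0=q_{\mathbf c}$, $\|P_j\|_\infty\le C$, and

$$\big|P_j(t')-P_j(t)-P_{j+1}(t)\,(u(t')-u(t))\big|\le C|t'-t|^{\beta^*}.$$

For each $t$ and $\lambda\in(0,1]$ there is a $t'$ with $|t'-t|\le\lambda$ and $|u(t')-u(t)|\ge\lambda^\theta/(2L)$. Hence $\|P_{j+1}\|_\infty\le CL\lambda^{-\theta}(\|P_j\|_\infty+\lambda^{\beta^*})$. Optimizing over $\lambda$ gives

$$\|P_{j+1}\|_\infty\le CL\|P_j\|_\infty^{\sigma},\qquad\sigma=1-\theta/\beta^* .$$

Expanding $P(t,\cdot)$ around $u(t)$, we obtain

$$\|A_i\|_\infty\le C\max_{j\le k}\|P_j\|_\infty\le CL^k\|q_{\mathbf c}\|_\infty^{\sigma^k}.$$

This bounds $c_{\mathsf X^i}=A_i(0)$. By the mean value theorem, $\|q_{\mathbf c^{(i)}}\|_\infty\le2\|A_i\|_\infty/\lambda+C\lambda^\beta$ for all $\lambda\in(0,1]$. Thus $\|q_{\mathbf c^{(i)}}\|_\infty\le C\|A_i\|_\infty^{\beta/(1+\beta)}$. The induction hypothesis for the $\mathbf c^{(i)}$ now yields (A.1), with $N_k=N_{k-1}+k$ and $\sigma_k=\sigma_{k-1}\sigma^k\beta/(1+\beta)$. ∎

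**Corollary A.5.** *Let $H=|I|$, and suppose that $|I'|^\beta/K\le\operatorname{osc}_{I'}u\le K|I'|^\beta$ for all $I'\subset I$. With $C$ depending only on $k,\beta,K$,*

$$H^\beta[q]_{\beta,I}\le C\|q\|_I\ \text{ if } q\in\mathcal V_k[u],\qquad\quad H\|q'\|_I\le C\|q\|_I\ \text{ if } q'\in\mathcal V_k[u].$$

*Proof.* The function $\tilde u(y)=u(t_0+Hy)/(KH^\beta)$ satisfies the assumption of Lemma A.4 with $\theta=\beta$ and $L=K^2$. Rescaling multiplies each monomial by a constant, so $q(t_0+H\cdot)=q_{\mathbf c}[\tilde u]$ for some $\mathbf c$. Its Hölder seminorm is at most $C|\mathbf c|\le C\|q\|_I$, which proves the first bound.

The mean value theorem and the first bound, applied to $q'$, give $\|q'\|_I\le2\|q\|_I/(\lambda H)+C\lambda^\beta\|q'\|_I$ for $\lambda\in(0,1]$. Choose $\lambda$ with $C\lambda^\beta\le1/2$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Case (K).** On an interval $I$ of length $H$, (3) provides $Q\in\mathcal V_k[g]$ with $\|D-Q\|_I\le6MH^\gamma+2\rho$. By Lemma A.2(iii), $Q\in\mathcal V_{k'}[g^{(r)}]$. For $t,t'\in I$ with $|t-t'|\le\lambda H$ and $\lambda\le1$, Corollary A.5 therefore gives

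$$
|D(t)-D(t')|\le C\lambda^\beta\|D\|_\infty+C(H^\gamma+\rho). \tag{B.1}
$$

Choose $\lambda$ with $C\lambda^\beta\le\eta$. For $h\le\lambda$, (5) follows with $H=h/\lambda$. For $h>\lambda$, it follows from $\operatorname{osc}_TD\le C+2\rho$.

**Case (U).** Now $r\ge1$. Put

$$v_i=g\circ\phi_i,\qquad\vartheta=\phi_2-\phi_1,\qquad\Delta=\|D\|_\infty+\rho,\qquad\beta_1=\min(1,\gamma-r)>\beta .$$

*Step 1: Warping preserves roughness.* By the chain rule,

$$
v_i^{(r)}=(\phi_i')^r\,g^{(r)}\circ\phi_i+E_i, \tag{B.2}
$$

where $\phi_i'$ and $E_i$ are $\beta_1$-Hölder with constant $C$. So $u=v_1^{(r)}$ satisfies $c|I|^\beta-C|I|^{\beta_1}\le\operatorname{osc}_Iu\le C|I|^\beta$. For short intervals the negative term can be absorbed, and for longer ones we use monotonicity of the oscillation. Thus Corollary A.5 applies to $u$ on every $I\subset T$.

*Step 2: Linearizing the warp.* Let $I=[t_0,t_0+H]\subset T$, and put

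$$d=\|\vartheta\|_I,\qquad \zeta=(d/H)^\beta+H^\beta .$$

Assume $\zeta\le1$, so that $d\le H$. Let $\pi$ be the Taylor polynomial of $g$ of degree $r$ at $\phi_1(t_0)$, and let $R=g-\pi$. The convex hull of $\phi_1(I)\cup\phi_2(I)$ has length at most $CH$. On it, $|R'|\le CH^{\alpha-1}$ and $[R']_\beta\le CH^{\alpha-1-\beta}$. Since also $\phi_1'=\phi_1'(t_0)+O(H^\beta)$, we have on $I$

$$R\circ\phi_2-R\circ\phi_1=\frac{\vartheta}{\phi_1'(t_0)}\,(R\circ\phi_1)'+O(\zeta dH^{\alpha-1}).$$

Let $\vartheta_0$ and $\pi_i$ be the Taylor polynomials of $\vartheta$ and $\pi\circ\phi_i$ at $t_0$, of degree $\lceil\gamma\rceil-1$. Their errors are $O(H^\gamma)$, and $O(H^{\gamma-1})$ in the first derivative. With $\tilde v=v_1+\pi_2-\pi_1$ we get

$$v_2-\tilde v=\frac{\vartheta_0\,(v_1'-\pi_1')}{\phi_1'(t_0)}+O(H^\gamma+\zeta dH^{\alpha-1}),\qquad \|v_2-\tilde v\|_I\le C(dH^{\alpha-1}+H^\gamma)\le CH .$$

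Let $\mathbf c_1,\mathbf c_2$ be the coefficients in (3) for $f_1,f_2$ on $I$, and let $A$ be the gain in $\mathbf c_2$. By Lemma A.2(iv),

$$q_{\mathbf c_2}[v_2]=q_{\mathbf c_2}[\tilde v]+A(v_2-\tilde v)+\text{const}+O\big(H\|v_2-\tilde v\|_I\big).$$

By Lemma A.2(ii), $q_{\mathbf c_2}[\tilde v]\in\mathcal V_{k'}[v_1]$. Using $H\le\zeta$, we arrive at

$$
\|D-Q\|_I\le C(H^\gamma+\rho+\zeta dH^{\alpha-1}),\qquad Q=Q_0-A_0\vartheta_0v_1', \tag{B.3}
$$

where $Q_0\in\mathcal V_{k'}[v_1]$ and $A_0=A/\phi_1'(t_0)$ satisfies $|A_0|\ge M^{-2}$.

*Step 3: The two parts of $Q$ cannot cancel.* We have $Q\in\mathcal V_{k'}[v_1']$. By Lemma A.2(iii), $Q,Q',\dots,Q^{(r-1)}\in\mathcal V_{k'}[u]$. Repeated use of Corollary A.5 yields

$$
H^\beta[Q]_{\beta,I}+H^{\alpha-1}[Q^{(r-1)}]_{\beta,I}\le C\|Q\|_I. \tag{B.4}
$$

On the other hand $Q_0\in C^r$, so $Q^{(r-1)}+A_0\vartheta_0u$ is continuously differentiable by the Leibniz rule. Let intervals $I'\subset I$ shrink to a maximum point of $|\vartheta_0|$. Then

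$$\operatorname{osc}_{I'}Q^{(r-1)}\ge c\|\vartheta_0\|_I\,|I'|^\beta-O(|I'|).$$

Since $\beta<1$, the constant in the $O$-term does not matter, and we conclude

$$[Q^{(r-1)}]_{\beta,I}\ge c\|\vartheta_0\|_I\ge c(d-CH^\gamma).$$

Together with (B.3) and (B.4), this gives $dH^{\alpha-1}\le C(\Delta+H^\gamma+\zeta dH^{\alpha-1})$. Hence there is a $\zeta_0\in(0,1]$ such that $\zeta\le\zeta_0$ implies

$$
dH^{\alpha-1}\le C(\Delta+H^\gamma). \tag{B.5}
$$

Insert this into (B.3) and use (B.4). For $\zeta\le\zeta_0$, $\lambda\le1$ and $t,t'\in I$ with $|t-t'|\le\lambda H$, we obtain

$$
|D(t)-D(t')|\le C(\lambda^\beta+\zeta)\Delta+C(H^\gamma+\rho). \tag{B.6}
$$

*Step 4: A first bound on the warp.* Let $\bar d=\|\vartheta\|_\infty$ and $\zeta_1=(\zeta_0/2)^{1/\beta}$. If $0<\bar d\le\zeta_1^2$, take an interval of length $H=\bar d/\zeta_1$ that contains a maximum point of $|\vartheta|$. Then $\zeta\le\zeta_0$, and (B.5) reads $\zeta_1H^\alpha\le C(\Delta+H^\gamma)$. As $\gamma>\alpha$, the last term can be absorbed for small $H$. So there is a $\tau_0>0$ such that $\bar d\le2\tau_0$ implies

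$$
\bar d\le C\Delta^{1/\alpha}. \tag{B.7}
$$

This defines $\tau_0$, and (B.7) holds in case (U).

*Step 5: Conclusion.* From here on, the size of the warps enters only through (B.7). The case $\Delta=0$ is now trivial. For $\lambda\in(0,1]$ put $H=(\lambda\Delta)^{1/\gamma}$. By (B.7) and $\gamma>\alpha$, there is a $\Delta_\lambda>0$ such that $\Delta\le\Delta_\lambda$ implies $\zeta\le\min(\zeta_0,\lambda^\beta)$ on every interval of length $H$.

With $\lambda=1$, (B.5) gives (6) for $\Delta\le\Delta_1$. For $\Delta>\Delta_1$, (6) holds because $\bar d\le|T_d|$.

To prove (5), first let $\Delta\le\Delta_\lambda$. If $h\le\lambda H$, then (B.6) gives $\omega(D,h)\le C\lambda^\beta\Delta+C\rho$, and we fix $\lambda$ with $C\lambda^\beta\le\eta$. If $h>\lambda H$, then $\omega(D,h)\le2\Delta\le2\lambda^{-1-\gamma}h^\gamma$. Finally, if $\Delta>\Delta_\lambda$, then (3) on intervals of length $h$ gives

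$$\omega(D,h)\le Ch+2\rho\le\eta\Delta_\lambda+C_\eta h^\gamma+2\rho .$$

This proves (5) in all cases. ∎

### B.2 Proofs of Theorems 2 and 3 and Corollary 5

**A deterministic bound.** Put $\mu^\circ=\mu+\bar Z^{[s]}$. By Lemma A.2(iv), there is a $C_1$ such that for all $\psi\in\Phi_\tau$ and $|\mathbf c|\le M$,

$$\operatorname{osc}_I\big(q_{\mathbf c}[\hat g\circ\psi]-q_{\mathbf c}[g\circ\psi]\big)\le C_1\,\omega(\hat g-g,|I|).$$

Define

$$\kappa=\sup_{0<H\le1}\big(\omega(\bar Z^{[s]},H)+C_1\omega(\hat g-g,H)-MH^\gamma\big)_+,\qquad \mathcal E=h^\gamma+\|S\bar\epsilon^{[s]}\|_\infty+\kappa .$$

With the coefficients that serve for $\mu$, the function $\mu^\circ$ lies in $\mathcal C(g\circ\phi;2M,\kappa)$ and in $\mathcal C(\hat g\circ\phi;2M,\kappa)$. In case (U) it lies in the starred classes. In particular,

$$
\mathcal L(\hat\mu,\hat\phi)\le\mathcal L(\mu^\circ,\phi)+h^\gamma\le\mathcal E. \tag{B.8}
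$$

Any pair $(f,\psi)$ satisfies $f\in\mathcal C(g\circ\psi;3M,\mathcal L(f,\psi)+\kappa)$. For $D=f-\mu^\circ$, Assumption 1 gives

$$\|D\|_\infty\le\|SD\|_\infty+C_0\,\omega(D,h),\qquad \|SD\|_\infty\le\mathcal L(f,\psi)+\|S\bar\epsilon^{[s]}\|_\infty .$$

Theorem 1 with $\eta=1/(2C_0)$ now yields

$$
\|f-\mu^\circ\|_\infty\le C\big(\mathcal L(f,\psi)+\mathcal E\big). \tag{B.9}
$$

By (B.8), (B.9) and (6),

$$
\|\hat\mu-\mu-\bar Z^{[s]}\|_\infty\le C\mathcal E,\qquad\text{and in case (U)}\quad\|\hat\phi-\phi\|_\infty\le C\mathcal E^{(\gamma-\alpha+1)/\gamma}. \tag{B.10}
$$

**Theorem 2(i).** Truncation does not increase the error of $\hat g$. So Assumptions 1 and 2 give

$$\mathbb E\|\hat g-g\|_\infty\le C\Big(h_d^\alpha+\Big(\frac{\log(1/h_d)}{mp_dh_d}\Big)^{1/2}+m^{-1/2}\Big)\le Ca_n .$$

Likewise $h^\gamma+\mathbb E\|S\bar\epsilon^{[s]}\|_\infty\le Ca_n$. Since $\kappa\le2\|\bar Z^{[s]}\|_\infty+2C_1\|\hat g-g\|_\infty$, we get $\mathbb E\mathcal E\le Ca_n$. The claims follow from (B.10), using Jensen's inequality for the warp.

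**Theorem 2(ii).** Fix $g_0\in\mathcal R(\alpha;M/2)$. For $f\in\mathcal H(\alpha;1/M)$ and $b\in\mathcal H(\gamma;1)$, the pair given by $g=g_0+f$ and $\mu=2g+b$ lies in $\Theta_\tau$, and $\delta=g+b$. Revealing the processes can only lower the risk, and we do so except in the last step.

Let $b=0$. Divide $T$ into $K$ equal cells, and let $f_1,\dots,f_K$ be rescaled copies of a smooth bump, of height $cK^{-\alpha}$, supported inside the cells. For $K=p+p_d+1$, one of them vanishes on both designs. This gives the bound $cp_d^{-\alpha}$.

For general $K$, the average Kullback–Leibler divergence from the law under $f=0$ is at most $Cc^2mp_dK^{-2\alpha-1}$. For $K=\lceil(mp_d/\log(mp_d))^{1/(2\alpha+1)}\rceil$ and small $c$, this is at most $(\log K)/16$. Under this condition, no test identifies the hypothesis with maximal error probability below a positive constant (Tsybakov, 2009, Theorem 2.5). So the risk is at least $cK^{-\alpha}$, the last term of $a_n$.

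The same two arguments with $f=0$ and bumps $b$ of height $cK^{-\gamma}$ involve only the sparse sample. They give the second and third terms. Finally, for $b\equiv0$ against $b\equiv n^{-1/2}$, the divergence is at most that for the observations $b+Z_i^{[s]}$, $i\le n$, which is $1/2$. The two-point bound gives $cn^{-1/2}$. ∎

**Theorem 3.** A weakly convergent sequence $G_n$ of continuous processes on a compact interval satisfies $\omega(G_n,H_n)\to0$ in probability whenever $H_n\to0$. As in Wilk and Holzmann (2026), this and (7) give

$$\|S_d\bar Y^{[d]}-g-\bar Z^{[d]}\|_\infty\le Ch_d^\alpha+\|S_d\bar\epsilon^{[d]}\|_\infty+C_0\,\omega(\bar Z^{[d]},h_d)=o_{\mathbb P}(n^{-1/2}).$$

The truncation is therefore inactive with probability tending to one, and $\hat g-g=\bar Z^{[d]}+o_{\mathbb P}(n^{-1/2})$.

Put $H_n=n^{-1/(4\gamma)}$. The moduli in the definition of $\kappa$ are $O_{\mathbb P}(n^{-1/2})$, so with probability tending to one the values $H\ge H_n$ contribute zero. The values $H\le H_n$ contribute $o_{\mathbb P}(n^{-1/2})$. With (7),

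$$
\mathcal E=o_{\mathbb P}(n^{-1/2}). \tag{B.11}
$$

These bounds are uniform over $g\in\mathcal H(\alpha;M)$. The expansion now follows from (B.10), and the limit from the independence of the samples.

If $p=K_nn^{1/(2\gamma)}\log n$ with $K_n\to\infty$, then $h=n^{-1/(2\gamma)}\min(K_n,n)^{-1/2}$ satisfies its part of (7). The bandwidth $h_d$ is chosen in the same way. ∎

**Corollary 5.** The distribution function of $\|\mathcal G\|_\infty$ is continuous, and strictly increasing on $(0,\infty)$. So (i) follows from Theorem 3.

For (ii), neither (B.8), (B.11) nor the expansion of $\hat g$ used roughness. Choose $\rho_n=o(n^{-1/2})$ with $\mathbb P(\mathcal E\le\rho_n)\to1$ uniformly. On this event $\mathcal L(\mu^\circ,\phi)\le\rho_n$, so that $\|\hat\mu-\mu^\circ\|_\infty\le\hat B$ and

$$\|\hat\delta-\delta\|_T\le\hat B+\|\bar Z^{[s]}-\bar Z^{[d]}\|_T+o_{\mathbb P}(n^{-1/2}).$$

This gives the coverage. On $\Theta_\tau$, (B.9) and (B.10) give $\hat B\le C\rho_n$ on the same event.

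For (iii), the sparse part of the bootstrap process is $n^{-1/2}\sum_i(\xi_i-\bar\xi)S(Z_i^{[s]}+\epsilon_i^{[s]})$. Conditioning on the multipliers, Assumption 1 and (7) show that the errors contribute $o_{\mathbb P}(1)$. The term $\sqrt n\,\bar\xi\,S\bar Z^{[s]}$ is $O_{\mathbb P}(n^{-1/2})$.

It remains to treat $SG_n^*$, where $G_n^*=n^{-1/2}\sum_i\xi_iZ_i^{[s]}$. For i.i.d. processes obeying the central limit theorem, $G_n^*$ converges to the same Gaussian limit, both unconditionally and conditionally in probability (van der Vaart and Wellner, 1996, Theorems 2.9.2 and 2.9.6). In particular $\|SG_n^*-G_n^*\|_\infty\le C_0\,\omega(G_n^*,h)=o_{\mathbb P}(1)$. The dense part is treated alike. Thus the conditional law of the bootstrap process converges in probability to that of $\mathcal G$, and the quantiles converge. The bootstrap process does not depend on the means. ∎

### B.3 Proofs of Theorem 7 and Remark 9

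**Theorem 7(i).** If $g\in\mathcal R(\alpha;M)$ and $f\in\mathcal H(\alpha;1/(2M))$, then $g+f\in\mathcal R(\alpha;2M)$. This proves openness. For density, apply Lemma A.1 with $u=g^{(r)}$ and $\theta=\beta$, and add to $g$ a small multiple of an $r$-fold primitive of $W$.

**Theorem 7(ii).** Say that $u\in C(T_d)$ *repeats* if there are an interior dyadic point $x_0$, a rational $\beta'>\beta$ and $K\in\mathbb N$ with the following property. For all small $H$ there are $|A|\le K$, $s\in[1/K,K]$ and $x_1$ with $|x_1-x_0|\ge1/K$ such that

$$
\operatorname{osc}_{0\le y\le H}\big(u(x_0+y)-A\,u(x_1+sy)\big)\le KH^{\beta'}, \tag{B.12}
$$

all arguments lying in $T_d$. Let $\mathcal N$ consist of the rough $g_0$ for which $g_0^{(r)}$ does not repeat.

*The set $\mathcal N$ is dense.* In the construction from (i), take the $U_I$ independent and uniform on $[1,2]$. Let $u$ be the $r$-th derivative of the resulting rough function. It is $\beta$-Hölder with a deterministic constant.

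Fix $x_0,\beta',K$ and an integer $N$ with $N(\beta'-\beta)>3\beta'/\beta$. In this paragraph and the next, constants may depend on everything except $H$. Let $[x_0,x_0+H]$ be a short dyadic interval. Cover the admissible triples $(A,s,x_1)$ by a net of mesh $H^{\beta'/\beta}$ with at most $CH^{-3\beta'/\beta}$ points. If (B.12) holds, it holds at a net point with $C$ in place of $K$.

Fix a net point, and condition on all $U_I$ except those of the $N$ intervals $I_i=[x_0,x_0+2^{-i}H]$, $0\le i<N$. For small $H$, this fixes the function $y\mapsto Au(x_1+sy)$ on $[0,H]$. The coefficients $\ell_{I_i}(u)$ remain independent and uniform on intervals of length at least $cH^\beta$. By (B.12), each must lie within $CH^{\beta'}$ of a fixed value. Thus (B.12) has probability at most $CH^{N(\beta'-\beta)-3\beta'/\beta}$, which tends to zero. By Fatou's lemma and a countable union, $u$ almost surely does not repeat.

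*Large warps are detected.* Let $g_0\in\mathcal N$. We claim that there is a $\rho_0>0$ such that, in the notation of B.1 with $\tau=\infty$, the inequalities $\|g-g_0\|_\infty\le\rho_0$ and $\Delta\le\rho_0$ imply $\bar d\le2\tau_0$. Then (B.7) holds for all $\Delta$, with a constant depending on $\rho_0$. Step 5 and Appendix B.2 apply without change, which proves (ii).

Suppose that the claim fails along a sequence $\rho_0\to0$. The set $\Phi_\infty$ is compact in the supremum norm, and the sets of coefficients are compact. Passing to the limit, we obtain $\phi_1\ne\phi_2$ in $\Phi_\infty$ with the following property, where $v_i=g_0\circ\phi_i$. On every interval $I=[t_0,t_0+H]$ there are coefficients $|\mathbf c_i|\le M$, with gains $A_i$ and $|A_2|\ge1/M$, such that

$$G=q_{\mathbf c_1}[v_1]-q_{\mathbf c_2}[v_2]\qquad\text{satisfies}\qquad\operatorname{osc}_IG\le6MH^\gamma .$$

By induction on the word, all monomials in $v_i$ lie in $\mathcal H(\alpha;C)$ on $I$. The mean value theorem for $r$-th differences with step $\lambda\le H/r$ gives $\|G^{(r)}\|_I\le C(\lambda^{-r}H^\gamma+\lambda^\beta)$. With $\lambda=H^{\gamma/\alpha}/r$, this is at most $CH^{\beta\gamma/\alpha}$.

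Next, $\operatorname{osc}_Ie_{\mathsf w}^{(r)}\le CH$ for every $\mathsf w\ne\mathsf X$. Indeed, $e^{(r)}_{\mathsf J\mathsf w'}=e^{(r-1)}_{\mathsf w'}$ is Lipschitz. For $\mathsf w=\mathsf X\mathsf w'$ with $\mathsf w'$ non-empty, the two extreme terms in the Leibniz rule are $O(H)$, and the others are Lipschitz. Consequently,

$$\operatorname{osc}_I\big(A_1v_1^{(r)}-A_2v_2^{(r)}\big)\le C(H^{\beta\gamma/\alpha}+H).$$

Choose an interior $t_0$ with $\phi_1(t_0)\ne\phi_2(t_0)$ and $\phi_2(t_0)$ dyadic. By (B.2), for small $H$ and $0\le y\le H$,

$$v_i^{(r)}(t_0+y)=\phi_i'(t_0)^r\,g_0^{(r)}\big(\phi_i(t_0)+\phi_i'(t_0)y\big)+\text{const}+O\big(H^{\beta_1}+H^{(1+\beta_1)\beta}\big).$$

All exponents in the last two displays exceed $\beta$. Dividing by $A_2\phi_2'(t_0)^r$ and rescaling $y$ shows that $g_0^{(r)}$ repeats at $x_0=\phi_2(t_0)$. This is a contradiction. ∎

**Remark 9.** Take $\beta_0<\beta<\theta<\min(2\beta_0,1)$. On an interval of length $H$, rescale $g^{(r)}$ as in Corollary A.5, with exponent $\beta_0$. Lemma A.4 then applies with $L=CH^{\beta_0-\theta}$. For $Q\in\mathcal V_{k'}[g^{(r)}]$ and $|t-t'|\le h$ we obtain

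$$|Q(t)-Q(t')|\le CH^{-N(\theta-\beta_0)}(h/H)^{\beta_0}\,\|Q\|_I .$$

Put $H=h^{\gamma'/\gamma}$. Since $N$ stays bounded as $\beta_0,\theta\to\beta$, we can choose them so that the factor in front of $\|Q\|_I$ tends to zero with $h$. The argument for (B.1) gives the claim for small $h$. For the remaining $h$, use $\operatorname{osc}_TD\le C+2\rho$. ∎

### B.4 Proof of Theorem 8

In each part we construct two admissible functions $\mu_1,\mu_2$ for the same $g$ that agree on the sparse grid. Both risks are then at least $\|\mu_1-\mu_2\|_\infty/2$.

Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $0\le\chi\le1=\chi(0)$. The function $\sum_jy_j\chi(pt-j)$ interpolates the values $y_j$ on the grid. It is bounded by $\max_j|y_j|$ and lies in $\mathcal H(\gamma;Cp^\gamma\max_j|y_j|)$.

**(i)** The bump $f(t)=cp^{-\alpha}\chi(pt-1/2)$ lies in $\mathcal H(\alpha;1)$ and vanishes on the grid. Take $W$ from Lemma A.1 with $u=f^{(r)}$ and exponent $\theta$. Let $g_1\in\mathcal H(r+\theta;C)$ be an $r$-fold primitive of $W$. Then $g=g_1+f$ lies in $\mathcal H(\alpha;M)$ and satisfies the weakened condition.

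Extend $g_1$ to the real line, convolve it with a smooth kernel of order $r$ and bandwidth $1/p$, and correct the values on the grid by interpolation. This gives a function $b$ with

$$b=g_1\text{ on the grid},\qquad\|b-g_1\|_T\le Cp^{-r-\theta},\qquad b\in\mathcal H(\gamma;Cp^{\gamma-r-\theta}).$$

With $s=cp^{r+\theta-\gamma}$, both $\mu_1=g$ and $\mu_2=(1+s)g-sb$ lie in $\mathcal C(g;M,0)$, and they agree on the grid. For large $p$,

$$\|\mu_1-\mu_2\|_\infty\ge s\,(cp^{-\alpha}-Cp^{-r-\theta})\ge c_\theta\,p^{-\gamma+\theta-\beta}.$$

**(ii)** Let $g(x)=2\sum_{i\ge0}2^{-i\alpha}\operatorname{dist}(2^ix,\mathbb Z)$. Then $\ell_I(g)=|I|^\alpha$ for dyadic $I$ with $|I|\le1$. As in Lemma A.1, $g\in\mathcal R(\alpha;M)$.

The terms with $2^i\ge p$ have period $1/p$. The remaining terms sum to a function with Lipschitz constant $Cp^{1-\alpha}$. Since all terms vanish at zero,

$$g(j/p+s)-g(j/p)=g(s)+O(sp^{1-\alpha})\qquad\text{for all }j .$$

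Let $s$ be the largest number of the form $2^{-i}$ below $cp^{-(\gamma+1-\alpha)}$. For small $c$ and large $p$, interpolation gives $b\in\mathcal H(\gamma;1)$ with

$$b(j/p)=g(j/p+s)-g(j/p),\qquad\|b-g(s)\|_\infty\le Cp^{-\gamma}.$$

So $\mu_1=g+b$ and $\mu_2=g(\cdot+s)$ agree on the grid. At $t=s$,

$$|\mu_1(s)-\mu_2(s)|\ge|2g(s)-g(2s)|-Cp^{-\gamma}=2(2s)^\alpha-Cp^{-\gamma}.$$

The claim follows since $\alpha(\gamma+1-\alpha)=\gamma-(1-\alpha)(\gamma-\alpha)<\gamma$. ∎
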